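# Robust SPR Synthesis for Symmetric Convex Polynomial Families of Arbitrary Order: The Worst-Case Loss Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a compact, convex, centrally symmetric family of real Hurwitz polynomials of order $n$. We show that, after the family is contracted about its center by the factor $15\ln(6n+4)$, a single numerator of order $n$ makes all ratios strictly positive real. The logarithm cannot be avoided: for every sufficiently large $n$ we construct a stable family with independent affine parameters for which the factor $\frac16\ln n$ is insufficient. For interval polynomials the factor $\sqrt2$ suffices in every order, and for segments the same argument recovers the known result that no contraction is needed.

**Keywords:** Strict Positive Realness (SPR), Robust Stability, Synthesis Margin, Polynomial Segments, Interval Polynomials, Polytopic Polynomials, Displacement Rank.

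## 1. INTRODUCTION

Convergence proofs in adaptive control and identification, and many criteria for absolute stability, require some transfer function to be strictly positive real (SPR). When its denominator is uncertain, one numerator must serve all admissible denominators.

This leads to the robust SPR synthesis problem. A family $F$ of Hurwitz polynomials of order $n$ is called *synthesizable* if some polynomial $b$ of order $n$ makes $b/a$ SPR for every $a\in F$. The question is how close robust stability comes to implying synthesizability.

Following work of Anderson et al. [1], Wang and Yu [2] proved that stable segments and stable monic interval families are synthesizable when $n\le4$. The result for segments was later extended to all orders [3]. For interval families, Xu et al. found counterexamples in every order $n\ge10$ [4]. They then showed that stability suffices exactly for $n\le9$ in the monic case, and exactly for $n\le8$ when the leading coefficient varies [5]; see also Xin and Pan [6]. In arbitrary order, a stable interval family with positive coefficients is known to be synthesizable if its even or odd part is fixed [5], or if every interior lower endpoint is at most $10^{-5}$ times the corresponding upper endpoint [4]. More is possible if a rational filter may replace $b$. Such filters exist for stable polytopes [1], and Bianchini, Tesi and Vicino [7] obtained filters of degree below $2n$ for stable ellipsoids.

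Thus the theorem of [2] cannot be extended unchanged to all orders. The counterexamples, however, do not say how much of the stability margin must be given up to obtain a numerator of order $n$. We know of no earlier general bound on this loss.

In this paper we determine the worst-case loss, up to an absolute constant, over all compact, convex, centrally symmetric families. This class contains segments, interval families, families with independent affine parameters, and norm balls in coefficient space. The loss is of order $\ln n$, and the upper bound is independent of the shape of the family and of the location of its roots. The main new step is that the value sets of any such family can be approximated, within a factor $O(\ln n)$, by ellipses that depend polynomially on the frequency with no increase in order. The matching lower bound comes from an explicit family centered at $(s+1)^n$.

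## 2. MAIN RESULTS

Throughout, $n\ge1$. We write $\mathcal P_n$ for the real polynomials of degree at most $n$, and $H^n$ for those of degree exactly $n$ with all roots in $\operatorname{Re}s<0$. A family is *stable* if it is contained in $H^n$.

**Definition 1.** A *common numerator* of a stable family $F$ is a real polynomial $b$ of degree $n$ such that
$$\operatorname{Re}\frac{b(j\omega)}{a(j\omega)}>0\qquad\text{for all }a\in F,\ \omega\in\mathbb R .$$
If one exists, $F$ is *synthesizable*.

**Definition 2.** An *uncertainty set* is a nonempty compact convex set $D\subset\mathcal P_n$ with $D=-D$. It is a *box with $m$ parameters* if
$$D=\Big\{\sum_{i=1}^m q_id_i:\ |q_i|\le1\Big\}$$
for some *generators* $d_1,\dots,d_m\in\mathcal P_n$, $m\ge1$.

We study the families $a_0+rD$. A segment corresponds to a box with one parameter. An interval family corresponds to the generators $\rho_is^i$, $0\le i\le n$, where $\rho_i\ge0$. The strongest known extensions of [2] in terms of the order are the following. They are not used in our proofs.

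**Theorem 1** [3]. Every stable segment is synthesizable.

**Theorem 2** [5]. All stable monic interval families of order $n$ are synthesizable if and only if $n\le9$. If the leading coefficient may vary, the condition is $n\le8$.

Our main results are Theorems 3 and 4.

**Theorem 3.** Let $D\subset\mathcal P_n$ be an uncertainty set, and put
$$\Lambda_n=15\ln(6n+4).$$
If $a_0+D$ is stable, then $a_0+\Lambda_n^{-1}D$ is synthesizable.

**Theorem 4.** For every sufficiently large $n$ there is a box $D$ with at most $n$ parameters such that $(s+1)^n+D$ is stable, but
$$(s+1)^n+\frac{6}{\ln n}\,D$$
is not synthesizable. Each generator has degree less than $n$ and is either even or odd.

Let $\gamma_n$ be the infimum of the constants $\Lambda\ge1$ that can replace $\Lambda_n$ in Theorem 3. It is the worst ratio of the stability margin to the synthesis margin. For all large $n$, the two theorems give
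$$\tfrac16\ln n\ \le\ \gamma_n\ \le\ 15\ln(6n+4).$$

For special shapes, the proof also gives factors independent of $n$.

**Proposition 1.** In Theorem 3, $\Lambda_n$ may be replaced by $\sqrt m$ if $D$ is a box with $m$ parameters, and by $\sqrt2$ if $a_0+D$ is an interval family.

The case $m=1$ is Theorem 1.

## 3. PROOFS OF MAIN RESULTS

Lemmas 1–4 give the upper bounds, and Lemmas 5–8 give the lower bound.

For a real matrix $K$, let $\|K\|$ be its spectral norm, $\|K\|_F$ its Frobenius norm, and $|K|$ the matrix with entries $|K_{ik}|$. The first lemma concerns matrices of low displacement rank, a notion going back to [8]. Its proof combines a recursive subdivision with the quadratic partition of unity used in the IMS localization formula [9].

**Lemma 1.** Let $x_1,\dots,x_p$ be real numbers taking $\ell$ distinct values, and let $K$ be a real $p\times p$ matrix such that

(i) $\|K\|\le1$;

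(ii) the matrix with entries $(x_i-x_k)K_{ik}$ has rank at most $4$;

(iii) every principal submatrix on whose indices $x_i$ is constant has rank at most $2$.

Then $\big\||K|\big\|\le\beta(\ell):=\sqrt2+4\log_{4/3}\ell$.

**Proof:** We use induction on $\ell$, noting that the hypotheses pass to principal submatrices. If $\ell=1$, then $\||K|\|\le\|K\|_F\le\sqrt2$ by (i) and (iii).

Let $\ell\ge2$. Denote the distinct values by $y_1<\dots<y_\ell$, and put $t=\lceil\ell/4\rceil$. There are $c\in\mathbb R$ and $\rho>0$ such that at least $t$ values satisfy $|y-c|\le\rho$ and at least $t$ satisfy $|y-c|\ge3\rho$. For $t=1$, take $c=y_1$ and $\rho=(y_2-y_1)/3$. For $t\ge2$, let $[c-\rho,c+\rho]$ be the shorter of $[y_t,y_{2t-1}]$ and $[y_{2t-1},y_{3t-2}]$. The distant values are $y_{3t-2},\dots,y_\ell$ in the first case and $y_1,\dots,y_t$ in the second. There are enough of them because $\ell\ge4t-3$.

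Define
$$\theta_i=\arctan\frac{x_i-c}{\sqrt3\,\rho},\qquad \chi_i=\min\Big\{\frac\pi2,\ \max\Big\{0,\ 3|\theta_i|-\frac\pi2\Big\}\Big\}.$$
Then $\chi_i=0$ if $|x_i-c|\le\rho$, and $\chi_i=\pi/2$ if $|x_i-c|\ge3\rho$. So each of the index sets $\{\cos\chi_i\ne0\}$ and $\{\sin\chi_i\ne0\}$ carries at most $3\ell/4$ distinct values.

Let $f,g$ be nonnegative unit vectors. We split $\sum_{i,k}f_i|K_{ik}|g_k$ according to
$$1=\cos\chi_i\cos\chi_k+\sin\chi_i\sin\chi_k+\big(1-\cos(\chi_i-\chi_k)\big).\tag{1}$$
By induction and the Cauchy–Schwarz inequality, the first two terms contribute at most
$$\beta(3\ell/4)\big(\|f\cos\chi\|\,\|g\cos\chi\|+\|f\sin\chi\|\,\|g\sin\chi\|\big)\le\beta(\ell)-4,$$
where the products of vectors are taken entrywise.

For the third term, put $\tau=\big||\theta_i|-|\theta_k|\big|$. Then $|\chi_i-\chi_k|\le\min\{3\tau,\pi/2\}$. Since $1-\cos y\le2y/\pi$ on $[0,\pi/2]$,
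$$1-\cos(\chi_i-\chi_k)\le\min\{6\tau/\pi,1\}\le2\sin\tau\le2|\sin(\theta_i-\theta_k)|.$$
Let $T_{ik}=K_{ik}\sin(\theta_i-\theta_k)$. From
$$\sin(\theta_i-\theta_k)=\cos\theta_i\,\frac{x_i-x_k}{\sqrt3\,\rho}\,\cos\theta_k$$
and (ii), we get $\operatorname{rank}T\le4$. Also $T=SKC-CKS$, with $S=\operatorname{diag}(\sin\theta_i)$ and $C=\operatorname{diag}(\cos\theta_i)$. Hence, for unit vectors $u,w$,
$$|u^TTw|\le\|Su\|\,\|Cw\|+\|Cu\|\,\|Sw\|\le1.$$
It follows that $\|T\|_F\le2$. The third term of (1) therefore contributes at most $2f^T|T|g\le2\|T\|_F\le4$. The total is at most $\beta(\ell)$. ∎

For $a\in\mathcal P_n$, write $\vec a(\omega)=(\operatorname{Re}a(j\omega),\operatorname{Im}a(j\omega))^T$. The value sets of an uncertainty set $D$ have the support function
$$h(\omega,\xi)=\max_{d\in D}\xi^T\vec d(\omega)=\max_{d\in D}|\xi^T\vec d(\omega)|,\qquad\xi\in\mathbb R^2.$$
Let $\mathcal G_n$ be the space of real symmetric $2\times2$ polynomial matrices in $\omega$ whose entries have degree at most $2n$. Its dimension is $6n+3$.

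**Lemma 2.** For every uncertainty set $D\subset\mathcal P_n$ there is $G\in\mathcal G_n$ such that, with $\Lambda=\Lambda_n$,
$$h(\omega,\xi)^2\le\xi^TG(\omega)\xi\le\Lambda^2h(\omega,\xi)^2\qquad(\omega\in\mathbb R,\ \xi\in\mathbb R^2).\tag{2}$$

**Proof:** Each pair $(\omega,\xi)$ defines through (2) a closed convex subset of $\mathcal G_n$. Taking $2n+1$ distinct frequencies and the three vectors $(1,0)^T,(0,1)^T,(1,1)^T$ gives a bounded intersection. By Helly's theorem and compactness, it suffices to satisfy (2) at any $p\le6n+4$ given pairs $(\omega_i,\xi_i)$.

Suppose this is impossible, and put $h_i=h(\omega_i,\xi_i)$. By Farkas' lemma there are $\mu_i,\nu_i\ge0$ such that
$$\sum_i\mu_i\,\xi_i^TG(\omega_i)\xi_i=\sum_i\nu_i\,\xi_i^TG(\omega_i)\xi_i\quad\text{for all }G\in\mathcal G_n,\tag{3}$$
$$\sum_i\mu_ih_i^2>\Lambda_n^2\sum_i\nu_ih_i^2.\tag{4}$$

Let $V$ and $V_0$ be the spaces of $\mathbb R^2$-valued polynomials in $\omega$ of degree at most $n$ and at most $n-1$, respectively. Define $M,N:V\to\mathbb R^p$ by
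$$(Mu)_i=\sqrt{\mu_i}\,\xi_i^Tu(\omega_i),\qquad(Nu)_i=\sqrt{\nu_i}\,\xi_i^Tu(\omega_i).$$
Taking $G=uu^T$ in (3) gives $\|Mu\|=\|Nu\|$. Hence there is a matrix $K$ with $\|K\|\le1$ such that $KN=M$ and $K=0$ on $(NV)^\perp$.

We check the other hypotheses of Lemma 1, with $x_i=\omega_i$. The columns of $K$ lie in $MV$. The entries of $Mu$ at indices sharing one frequency $\omega$ depend only on $u(\omega)\in\mathbb R^2$. This gives (iii).

For (ii), put $\Omega=\operatorname{diag}(\omega_i)$ and $\Delta=\Omega K-K\Omega$. Decompose $\mathbb R^p$ orthogonally as
$$\mathbb R^p=NV_0\oplus U\oplus(NV)^\perp,\qquad\dim U\le2.$$
For $u\in V_0$ we have $\Omega Nu=N(\omega u)$ and $\Omega Mu=M(\omega u)$. Thus $\Delta$ vanishes on $NV_0$. If $y\in(NV)^\perp$, then $Ky=0$, and $\Omega y\perp NV_0$ because $\Omega NV_0\subset NV$. Therefore $\Delta y=-K\Omega y\in KU$. The range of $\Delta$ is thus contained in $\Delta U+KU$, which proves (ii).

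Lemma 1 now gives
$$\big\||K|\big\|\le\sqrt2+4\log_{4/3}(6n+4)<\sqrt2+14\ln(6n+4)<\Lambda_n.$$
For each $i$, choose $d_i\in D$ with $\xi_i^T\vec d_i(\omega_i)=h_i$. Then
$$\sqrt{\mu_i}\,h_i=(M\vec d_i)_i=\sum_kK_{ik}(N\vec d_i)_k\le\sum_k|K_{ik}|\sqrt{\nu_k}\,h_k.$$
Squaring and summing over $i$ contradicts (4). ∎

To pass from (2) to a numerator, we use the following theorem of Witt [10]:

> A nondegenerate quadratic form in at least three variables over the field $\mathbb R(\omega)$, which is indefinite at all but finitely many real values of $\omega$, has a nontrivial zero over $\mathbb R(\omega)$.

The degree bound in the next lemma is a weighted form of Cassels' descent for small zeros [11], which Prestel [12] carried over to rational function fields.

**Lemma 3.** Let $W\in\mathcal G_n$ have a positive eigenvalue at every real $\omega$. Then there is an $\mathbb R^2$-valued polynomial $v$ of degree at most $n$, with no real zero, such that $v^TWv\ge0$ on $\mathbb R$.

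**Proof:** On $\mathbb R(\omega)^3$ consider the bilinear form
$$\Phi(u,w)=(u_1,u_2)W(w_1,w_2)^T-u_3w_3,$$
and write $\Phi(u)=\Phi(u,u)$. This quadratic form is indefinite at every real $\omega$. It has a nontrivial zero, by Witt's theorem if it is nondegenerate and trivially otherwise. Clearing denominators gives a polynomial zero.

Put $(n_1,n_2,n_3)=(n,n,0)$ and $\operatorname{ht}u=\max_i(\deg u_i+n_i)$. Here the degree of a rational function is that of its numerator minus that of its denominator, and $\deg0=-\infty$. Then
$$\deg\Phi(u,w)\le\operatorname{ht}u+\operatorname{ht}w.$$
Choose a nonzero polynomial vector $u$ with $\Phi(u)=0$ and least height $\tau$. We claim that $\tau\le2n$.

Suppose $\tau>2n$, and fix $i$ with $\deg u_i+n_i=\tau$. The polynomial vectors $w$ of height less than $\tau$ form a real space of dimension $3\tau-2n>2\tau$. For such $w$, the vector $e=w-(w_i/u_i)u$ satisfies $e_i=0$ and $\operatorname{ht}e<\tau$. For the two indices $k\ne i$, require the coefficients of $\omega^0,\dots,\omega^{\tau-1}$ in the expansion of $\omega^{n_k}e_k$ at infinity to vanish. These are $2\tau$ homogeneous linear conditions on $w$. Hence some $w\ne0$ has $\operatorname{ht}e\le-1$.

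By minimality $\Phi(w)\ne0$, so $u$ and $w$ are independent over $\mathbb R(\omega)$. The polynomial vector
$$u'=\Phi(w)u-2\Phi(u,w)w=\Phi(e)u-2\Phi(u,e)e$$
is therefore nonzero, and expansion gives $\Phi(u')=0$. The second expression shows that $\operatorname{ht}u'\le\tau-2$, a contradiction.

So $v=(u_1,u_2)^T$ has degree at most $n$, and $v^TWv=u_3^2\ge0$. Moreover $v\neq0$, since otherwise $u=0$. Dividing $v$ by the greatest common divisor of its entries removes all real zeros and preserves the inequality. ∎

**Lemma 4.** Let $D$ be an uncertainty set for which (2) holds with some $G\in\mathcal G_n$ and $\Lambda\ge1$. If $a_0+D$ is stable, then $a_0+\Lambda^{-1}D$ is synthesizable.

**Proof:** Put $\sigma=\sqrt{1+\omega^2}$. The family $a_0+D$ is a compact subset of $H^n$. Hence there is $c>0$ such that $|a(j\omega)|\ge c\sigma^n$ for all its members and all $\omega$. Define
$$W=\vec a_0\vec a_0^{\,T}-\Lambda^{-2}G-\tfrac12c^2\sigma^{2n}I\ \in\mathcal G_n.$$
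Fix $\omega$, and let $\xi$ be the unit vector pointing to the point of the convex set $\{\vec a(\omega):a\in a_0+D\}$ nearest the origin. Then $\xi^T\vec a_0\ge h(\omega,\xi)+c\sigma^n$. With the upper bound in (2), this gives $\xi^TW\xi>0$.

Take $v$ from Lemma 3, and let $k\le n$ be its degree. By the lower bound in (2),
$$(v^T\vec a_0)^2\ge\Lambda^{-2}h(\omega,v)^2+\tfrac12c^2\sigma^{2n}\|v\|^2>0.$$
After changing the sign of $v$ if necessary, $v^T\vec a_0>0$ on $\mathbb R$. For every $a\in a_0+\Lambda^{-1}D$ we obtain
$$v^T\vec a\ \ge\ v^T\vec a_0-\Lambda^{-1}h(\omega,v)\ \ge\ \frac{c^2\sigma^{2n}\|v\|^2}{4\,v^T\vec a_0}\ \ge\ c'\sigma^{n+k}\tag{5}$$
with a constant $c'>0$. The last step holds because $\|\vec a_0\|/\sigma^n$ is bounded and $\|v\|/\sigma^k$ is bounded away from zero.

Let $b\in\mathcal P_k$ be the real polynomial for which $\operatorname{Re}b(j\omega)$ is the even part of $v_1$ and $\operatorname{Im}b(j\omega)$ is the odd part of $v_2$. Averaging (5) at $\omega$ and $-\omega$ gives
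$$\operatorname{Re}\big[b(j\omega)\overline{a(j\omega)}\big]\ge c'\sigma^{n+k}>0.$$
The left side is an even polynomial of degree at most $n+\deg b$. Hence $\deg b=k$, and $n+k$ is even.

As $\omega$ runs through $\mathbb R$, the argument of $a_0(j\omega)$ increases by $n\pi$, and that of $b(j\omega)$ by at most $k\pi$. Their ratio stays in the open right half-plane, so $k\ge n-1$. By parity $k=n$. Thus $b$ is a common numerator. ∎

We now construct the family for Theorem 4. On one frequency band it will force any common numerator to be often close to imaginary, and on another band often close to real. No Hurwitz polynomial can meet both demands.

For $a\in\mathcal P_n$ and $|\theta|<\pi/2$, put $\hat a(\theta)=\cos^n\theta\;a(j\tan\theta)$. Let $a_0=(s+1)^n$, with even part $a_e$ and odd part $a_o$. Then $\hat a_e=\cos n\theta$ and $\hat a_o=j\sin n\theta$. For $0<\alpha<\pi/2$, define
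$$R_\alpha(s)=\frac{2s}{n(s^2\cos^2\alpha+\sin^2\alpha)},\qquad k_\alpha(\theta)=\frac{\cot(\theta-\alpha)+\cot(\theta+\alpha)}n.$$
Substitution gives $R_\alpha(j\tan\theta)=-jk_\alpha(\theta)$. For large $n$, set
$$\eta=\frac1{200},\qquad L=\Big\lfloor\frac n{\ln^2n}\Big\rfloor,\qquad\delta=\frac{\pi L}n,$$
$$J_1=\Big[\eta,\frac\pi4-\eta\Big],\qquad J_2=\Big[\frac\pi4+\eta,\frac\pi2-\eta\Big].$$
Let $J_i'$ be $J_i$ shortened by $\eta$ at each end.

Starting from the left, divide the zeros of $\sin n\theta$ in $J_1$ into blocks of $2L$ consecutive zeros, and discard an incomplete last block. Let $A_1$ consist of the first $L$ zeros of every block. The retained zeros then form the disjoint pairs $\{\alpha,\alpha+\delta\}$, $\alpha\in A_1$. Define $A_2$ in the same way from the zeros of $\cos n\theta$ in $J_2$. Put
$$d_\alpha=\begin{cases}\ \ a_o\,(R_\alpha-R_{\alpha+\delta}),&\alpha\in A_1,\\ -a_e\,(R_\alpha-R_{\alpha+\delta}),&\alpha\in A_2.\end{cases}$$
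All poles are cancelled by zeros of $a_o$ or $a_e$. So $d_\alpha$ is a real polynomial of degree less than $n$, even for $\alpha\in A_1$ and odd for $\alpha\in A_2$. Let $D_0$ be the box with these generators. It has at most $n$ parameters.

With $\varphi_\alpha=k_\alpha-k_{\alpha+\delta}$, the polynomial $a=a_0+\sum q_\alpha d_\alpha$ satisfies
$$\hat a=\Big(\cos n\theta+\sin n\theta\sum_{A_1}q_\alpha\varphi_\alpha\Big)+j\Big(\sin n\theta+\cos n\theta\sum_{A_2}q_\alpha\varphi_\alpha\Big).\tag{6}$$
Put $S_i=\sum_{\alpha\in A_i}|\varphi_\alpha|$. At the poles, $S_i=+\infty$, while the products in (6) and in (b) below are defined by continuity.

**Lemma 5.** As $n\to\infty$, the following hold uniformly in $\theta$.

(a) $S_1=O(\ln^{-2}n)$ on $[\pi/4,\pi/2]$, and $S_2=O(\ln^{-2}n)$ on $[0,\pi/4]$.

(b) On $[0,\pi/2]$,
$$|\sin n\theta|\,S_1\le1+O(\ln n)|\sin n\theta|,\qquad|\cos n\theta|\,S_2\le1+O(\ln n)|\cos n\theta|.$$

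(c) $S_i\ge(2/\pi-o(1))\ln n$ on $J_i'$, for $i=1,2$.

**Proof:** We treat $S_1$. The argument for $S_2$ is the same, with $\cos n\theta$ in place of $\sin n\theta$.

(a) For $\alpha\in J_1$ and $\theta\in[\pi/4,\pi/2]$, both $\theta-\alpha$ and $\theta+\alpha$ lie in $[\eta,\pi-\eta]$. Hence $\partial k_\alpha/\partial\alpha=O(1/n)$ and $\varphi_\alpha=O(\delta/n)$. Summation gives $S_1=O(\delta)=O(\ln^{-2}n)$.

(b) For $\alpha\in J_1\cup J_2$ and $\theta\in[0,\pi/2]$,
$$k_\alpha(\theta)=\frac1{n(\theta-\alpha)}+O(1/n).\tag{7}$$
Each retained zero belongs to one pair. So $S_1\le\sum1/(n|\theta-\alpha|)+O(1)$, where the sum is over the retained zeros. For the one nearest to $\theta$, use $|\sin n\theta|\le n|\theta-\alpha|$. The others have spacing $\pi/n$ and distance at least $\pi/(2n)$ from $\theta$, so their terms sum to $O(\ln n)$.

(c) Let $\theta\in J_1'$ not be a pole. For large $n$, all zeros at distance less than $\delta/2$ from $\theta$ are retained. There are at most $L$ of them. They belong to different pairs, and their partners are at distance greater than $\delta/2$ from $\theta$. By (7), the pair containing such a zero $\alpha$ contributes at least $1/(n|\theta-\alpha|)-O(1/L)$ to $S_1$. On either side of $\theta$, the $i$-th zero is at distance at most $i\pi/n$. Therefore
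$$S_1\ge\frac2\pi\sum_{1\le i<L/2}\frac1i-O(1)=\frac2\pi\ln L-O(1).$$
Finally, $\ln L=(1-o(1))\ln n$. ∎

**Lemma 6.** For large $n$, the family $a_0+0.95D_0$ is stable.

**Proof:** Suppose a member $a$ satisfies $\hat a(\theta)=0$ with $\theta\in[0,\pi/4]$. The imaginary part of (6) and Lemma 5(a) give $|\sin n\theta|=O(\ln^{-2}n)$. The real part and Lemma 5(b) then give
$$|\cos n\theta|\le0.95+O(1/\ln n).$$
For large $n$ this contradicts $\sin^2n\theta+\cos^2n\theta=1$. On $[\pi/4,\pi/2)$ the two parts exchange roles. By conjugate symmetry, no member has a root on the imaginary axis. The family is monic and connected, and it contains $(s+1)^n$. Hence it is stable. ∎

The next lemma is an instance of Löwner's lemma, which says that inner functions preserve harmonic measure.

**Lemma 7.** Let $b\in H^n$, and write $\hat b=P+jQ$ with $P,Q$ real. At least one of the sets
$$\{\theta\in(0,\pi/2):|Q|>2|P|\},\qquad\{\theta\in(0,\pi/2):|P|>2|Q|\}$$
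has Lebesgue measure at most $\arctan\frac12<0.47$.

**Proof:** The function $B(s)=b(-s)/b(s)$ is bounded and analytic in $\operatorname{Re}s\ge0$, has modulus one on the imaginary axis, and satisfies $-1<B(1)<1$. Choose $\kappa>0$ so that $B_\kappa(s)=(1-\kappa s)/(1+\kappa s)$ has the same value at $s=1$. Poisson's formula gives, for all integers $k\ge0$,
$$\frac1\pi\int_{-\pi/2}^{\pi/2}B(j\tan\theta)^k\,d\theta=B(1)^k=\frac1\pi\int_{-\pi/2}^{\pi/2}B_\kappa(j\tan\theta)^k\,d\theta.$$
A probability measure on the unit circle is determined by these moments. Hence $B(j\tan\theta)$ and $B_\kappa(j\tan\theta)$ have the same distribution.

Now $\operatorname{Re}B(j\tan\theta)=(P^2-Q^2)/(P^2+Q^2)$ is even in $\theta$ and determines $|Q/P|$. So $|Q/P|$ and $\kappa\tan\theta$ have the same distribution on $(0,\pi/2)$. The two sets therefore have measures $\arctan(\kappa/2)$ and $\arctan(1/(2\kappa))$. One of these is at most $\arctan\frac12$. ∎

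**Lemma 8.** For large $n$ and $r=5.7/\ln n$, the family $a_0+rD_0$ is not synthesizable.

**Proof:** Suppose $b$ is a common numerator. The minimum principle, applied to $\operatorname{Re}(b/a_0)$ in the right half-plane, shows that $b\in H^n$. Write $\hat b=P+jQ$. Choosing the least favorable parameters in (6) gives
$$P\cos n\theta+Q\sin n\theta>r|P|\,|\sin n\theta|\,S_1+r|Q|\,|\cos n\theta|\,S_2.\tag{8}$$
Since $5.7\cdot2/\pi>3.6$, Lemma 5(c) gives $rS_i\ge7/2$ on $J_i'$ for large $n$.

If $\theta\in J_1'$ and $|\cot n\theta|\le3/2$, division of (8) by $|\sin n\theta|$ yields $\frac32|P|+|Q|>\frac72|P|$. That is, $|Q|>2|P|$. In the same way, $|P|>2|Q|$ whenever $\theta\in J_2'$ and $|\tan n\theta|\le3/2$.

By periodicity, the measure of each of these two sets of angles tends to
$$\Big(\frac\pi4-4\eta\Big)\frac2\pi\arctan\frac32=0.478\ldots$$
as $n\to\infty$. For large $n$ this contradicts Lemma 7. ∎

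**Proof of Theorems 3 and 4:** Theorem 3 follows from Lemmas 2 and 4. Theorem 4 follows from Lemmas 6 and 8 with $D=0.95D_0$, since $6\cdot0.95=5.7$. ∎

**Proof of Proposition 1:** For a box, $h(\omega,\xi)=\sum_i|\xi^T\vec d_i(\omega)|$. By the Cauchy–Schwarz inequality, $G=m\sum_i\vec d_i\vec d_i^{\,T}$ satisfies (2) with $\Lambda=\sqrt m$.

For an interval family with half-widths $\rho_i$, put
$$w_e(\omega)=\sum_{i\text{ even}}\rho_i\omega^i,\qquad w_o(\omega)=\sum_{i\text{ odd}}\rho_i\omega^i.$$
The value set is the Kharitonov rectangle, so $h=|\xi_1w_e|+|\xi_2w_o|$. Hence $G=2\operatorname{diag}(w_e^2,w_o^2)$ satisfies (2) with $\Lambda=\sqrt2$. In both cases Lemma 4 applies. ∎

## 4. DISCUSSIONS AND EXAMPLES

**Example 1.** Take any stable interval family, for instance one of the non-synthesizable families of [4–6]. Keep the central 70% of every coefficient interval. Since $0.7<1/\sqrt2$, the resulting family is synthesizable, whatever its order.

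**Example 2.** Let a fixed controller $y/x$ stabilize an interval plant $p/q$, with all closed-loop polynomials $xq+yp$ in $H^n$. Each value set is the sum of two rotated rectangles. Its support function is that of a box with four parameters, two for $p$ and two for $q$. By Lemma 4 with $\Lambda=2$, the closed-loop family becomes synthesizable when all plant intervals are halved about their midpoints.

**Example 3.** The linear bijection
$$p(z)\mapsto(1-s)^n\,p\Big(\frac{1+s}{1-s}\Big)$$
of $\mathcal P_n$ takes the Schur stable polynomials of degree $n$ onto $H^n$. It matches discrete-time and continuous-time common numerators, so Theorem 3 holds in discrete time too. In particular, a Schur stable interval family of order $n$ is synthesizable after contraction by $\min\{\sqrt{n+1},\Lambda_n\}$. The argument for $\sqrt2$ does not transfer, because the image of such a family need not be an interval family.

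**Remark 1.** Theorems 3 and 4 fix the growth of $\gamma_n$, but the constants $15$ and $1/6$ are not optimized. For boxes of moderate order, Proposition 1 gives the better number.

**Remark 2.** The family in Theorem 4 resembles an interval family: it is monic, its parameters are independent, and its value sets are rectangles parallel to the axes. These properties alone therefore do not give a bounded loss. An interval family has the further property that the side lengths of its rectangles are absolute values of polynomials of degree at most $n$.

**Remark 3.** For interval families of order $n\ge10$, some contraction is needed in general, by Theorem 2. We do not know whether $\sqrt2$ is the best factor. In the lower orders covered by Theorem 2, that theorem is stronger than Proposition 1.

**Remark 4.** Without central symmetry, no bound depending only on $n$ holds for contraction toward a prescribed member. Let $n\ge10$. By [4, Theorem 2.2], there is a stable interval family $F$ such that every nonzero $b\in\mathcal P_n$ has $\operatorname{Re}[b(j\omega)/a(j\omega)]<0$ for some $a\in F$ and some $\omega$. Fix $a_0\in F$ and $0<r<1$. The set $F_M=\{\lambda a:1\le\lambda\le M,\ a\in F\}$ is compact, convex and stable. Its contraction $a_0+r(F_M-a_0)$ contains a positive multiple of $a+\frac{1-r}{rM}a_0$ for every $a\in F$. If these contractions were synthesizable for arbitrarily large $M$, a limit of normalized common numerators would contradict the property of $F$.

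## 5. CONCLUSIONS

A compact, convex, centrally symmetric stable family of order $n$ has a common SPR numerator of order $n$ after contraction by $15\ln(6n+4)$. Logarithmic growth of this factor is necessary, already for monic families with independent affine parameters. For interval polynomials the factor $\sqrt2$ suffices in every order. The best constants remain open.
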